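\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\renewcommand\thesection{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Distributed Parallel ADMM Algorithm
via an Identity on a Single Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Liu, Guo, Wang and Wu proposed a version of the Alternating Direction Method of
Multipliers (ADMM) in which all agents of a network update at once. Their main
theorem asserts that the states converge to a common minimizer and that the cost
converges to the optimal value. This paper gives a short, self-contained proof,
whose key step is to complete one square on one edge. The same step yields the
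ergodic rate $O(1/k)$. A further argument covers vanishing proximal parameters,
which the original theorem excludes. A two-agent example shows that the Lyapunov
function of the original proof can increase, so the new proof also repairs that
argument.

\section{Introduction}
Many estimation, learning and dispatch tasks over networks take the form
\begin{equation}\label{eq:problem}
  \min_{t}\ \sum_{i=1}^n f_i(t),
\end{equation}
where only agent $i$ has access to the convex function $f_i$. Subgradient methods
\cite{NO} and dual methods such as ADMM \cite{Boyd} are the usual tools. In the
distributed ADMM of Wei and Ozdaglar \cite{WO}, the agents take turns.
Simultaneous updates are obtained in \cite{Deng} through proximal terms, and in
\cite{Yan} through duplicated multipliers. The algorithm of Liu, Guo, Wang and Wu
\cite{LGWW} is parallel and keeps one multiplier per edge.

The proof of the main theorem in \cite{LGWW} uses a variational inequality
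characterization, two auxiliary matrices, five matrix identities and four
quadratic expansions. It is the only earlier proof for this algorithm known to
the present author.\footnote{All comments on \cite{LGWW}, and its equation
numbers, refer to the arXiv text of November 2021. No journal version has been
consulted.} For classical ADMM, short proofs come from the proximal point
viewpoint \cite{HY,LY}, but they do not apply directly here
(Remark~\ref{rem:ppm}). We instead attach a storage function to each edge, as is
customary in passivity-based network analysis \cite{BZA}; see \cite{KEMD} for a
dissipativity framework for distributed optimization. The resulting proof has
three features.
\begin{enumerate}
\item[1)] It needs one lemma, proved by a scalar computation. Only elementary
facts about convex functions are taken as known.
\item[2)] It gives Theorems 1 and 2 of \cite{LGWW} for all the parameters and
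initial values allowed there. It needs no smoothness, strong convexity or
uniqueness of the minimizer, and it also gives convergence of the multipliers.
\item[3)] It extends to zero proximal parameters, the values used in the main
simulation of \cite{LGWW}.
\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the
algorithm. Section~\ref{sec:conv} contains the proofs, Section~\ref{sec:ex}
compares the two Lyapunov functions on an example, and Section~\ref{sec:end}
concludes.

\emph{Notation:} For any sequence, $\Delta u^k=u^{k+1}-u^k$. The Euclidean norm
is $\|\cdot\|$ and the subdifferential is $\partial$. A sum $\sum_{\mathcal E}$
runs over all edges $e_{ij}$, always labelled so that $i<j$.

\section{Problem Statement}\label{sec:problem}
Agents $1,\dots,n$, with $n\ge2$, are the nodes of a connected simple undirected
graph with edge set $\mathcal E$ of size $m$. The neighbor set $N_i$ splits into
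the predecessors $P_i=\{j\in N_i:j<i\}$ and the successors
$S_i=\{j\in N_i:j>i\}$. Define the incidence matrix $A$ by $(Ax)_{ij}=x_i-x_j$.
Problem \eqref{eq:problem} is then equivalent to
\begin{equation}\label{eq:consensus}
  \min_{x\in\mathbb R^n}\ F(x)=\sum_{i=1}^n f_i(x_i)
  \qquad\text{subject to}\qquad Ax=0 .
\end{equation}

\begin{remark}
Connectedness is implicit in \cite{LGWW}, where these two problems are
identified. As in that paper, the states are written as scalars. The proofs below
hold for states in $\mathbb R^d$ if products are read as inner products.
\end{remark}

\section{The Distributed Parallel ADMM Algorithm \cite{LGWW}}\label{sec:alg}
Fix $\rho,\epsilon_1,\epsilon_2>0$ and any $x^0\in\mathbb R^n$,
$\lambda^0\in\mathbb R^m$. For $k=0,1,\dots$, every agent $i$ computes
\begin{align}
  x_i^{k+1}&=\operatorname*{argmin}_t\ \{f_i(t)+g_i^k(t)\},\label{eq:x}\\
  \lambda_{ij}^{k+1}&=\lambda_{ij}^k-\rho\,(x_i^{k+1}-x_j^k),
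  \qquad j\in S_i,\label{eq:lambda}
\end{align}
where
\begin{align*}
  g_i^k(t)={}&\sum_{j\in S_i}\Big[-\lambda_{ij}^k t+\frac\rho2(t-x_j^k)^2
      +\epsilon_2\rho\,(t-x_i^k)^2\Big]\\
  &+\sum_{j\in P_i}\Big[\lambda_{ji}^k t+\frac\rho2(t-x_j^k)^2
      +(1+\epsilon_1)\rho\,(t-x_i^k)^2-\rho\,(x_j^k-x_i^k)\,t\Big].
\end{align*}
These are the rules (6)--(7) of \cite{LGWW}, with the terms grouped by edge.

\section{Convergence Analysis}\label{sec:conv}
Let $L(x,\lambda)=F(x)-\lambda^{\rm T}Ax$, and let $F^*$ be the optimal value of
\eqref{eq:consensus}. The hypotheses are those of \cite{LGWW}.

\begin{assumption}\label{as:1}
All the $f_i$ are closed proper convex functions (the value $+\infty$ is allowed).
\end{assumption}
\begin{assumption}\label{as:2}
A saddle point $(x^*,\lambda^*)$ of $L$ exists.
\end{assumption}

A pair $(x^*,\lambda^*)$ is a saddle point exactly when $Ax^*=0$ and $x^*$
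minimizes $L(\cdot,\lambda^*)$. In that case $x^*$ solves \eqref{eq:consensus}
and $L(\cdot,\lambda^*)\ge F^*$. Each $g_i^k$ is strongly convex, so
\eqref{eq:x} is well defined.

We first write out the optimality condition
$-(g_i^k)'(x_i^{k+1})\in\partial f_i(x_i^{k+1})$. Put $r_{ij}^k=x_i^k-x_j^k$.
After $\lambda_{ij}^k$ is eliminated by \eqref{eq:lambda}, the edge $e_{ij}$
contributes $-\lambda_{ij}^{k+1}+\rho p_{ij}^k$ to $(g_i^k)'(x_i^{k+1})$ and
$\lambda_{ij}^{k+1}+\rho q_{ij}^k$ to $(g_j^k)'(x_j^{k+1})$, where
\begin{equation}\label{eq:pq}
  p_{ij}^k=2\epsilon_2\Delta x_i^k,\qquad
  q_{ij}^k=2\Delta x_i^k+2(1+\epsilon_1)\Delta x_j^k-r_{ij}^{k+1}.
\end{equation}
Adding the subgradient inequalities of all agents gives, for every
$x\in\mathbb R^n$,
\begin{equation}\label{eq:opt}
  L(x^{k+1},\lambda^{k+1})
  +\rho\sum_{\mathcal E}\big[(x_i^{k+1}-x_i)\,p_{ij}^k
  +(x_j^{k+1}-x_j)\,q_{ij}^k\big]\le L(x,\lambda^{k+1}).
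\end{equation}

\begin{lemma}\label{lem}
Let $x^*$ solve \eqref{eq:consensus} and let $\lambda\in\mathbb R^m$. Put
\[
  z_i^k=x_i^k-x_i^*,\qquad s_{ij}^k=z_i^k+z_j^k,\qquad
  c_{ij}^k=z_j^k+(\lambda_{ij}^k-\lambda_{ij})/\rho,
\]
and define
\begin{align*}
  V^k=V^k(x^*,\lambda)&=\frac\rho2\sum_{\mathcal E}\big[(c_{ij}^k)^2+(s_{ij}^k)^2
     +2\epsilon_2(z_i^k)^2+2\epsilon_1(z_j^k)^2\big],\\
  D^k&=\frac\rho2\sum_{\mathcal E}\big[(2\Delta x_j^k-r_{ij}^k)^2
     +2\epsilon_2(\Delta x_i^k)^2+2\epsilon_1(\Delta x_j^k)^2\big].
\end{align*}
Then, for all $k\ge0$,
\begin{equation}\label{eq:key}
  L(x^{k+1},\lambda)-F^*+D^k\le V^k-V^{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
On an edge $e_{ij}$, omit the indices $ij$ and $k$, and write $u^+$ for
$u^{k+1}$. By \eqref{eq:lambda}, $x_i^*=x_j^*$ and \eqref{eq:pq},
\begin{equation}\label{eq:rel}
  \Delta c=-r^+,\qquad 2z_j^+=s^++\Delta c,\qquad
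  q=\Delta c+2\Delta s+2\epsilon_1\Delta z_j .
\end{equation}
The first relation gives
$L(x^{k+1},\lambda^{k+1})=L(x^{k+1},\lambda)
+\rho\sum_{\mathcal E}(c^+-z_j^+)\Delta c$.
So \eqref{eq:opt} at $x=x^*$ reads
$L(x^{k+1},\lambda)+\rho\sum_{\mathcal E}T\le F^*$, where
\begin{align*}
  T&=(c^+-z_j^+)\Delta c+z_i^+p+z_j^+q\\
   &=c^+\Delta c+s^+\Delta s+\Delta c\,\Delta s
     +2\epsilon_2z_i^+\Delta z_i+2\epsilon_1z_j^+\Delta z_j .
\end{align*}
Apply $2u^+\Delta u=\Delta(u^2)+(\Delta u)^2$ to $u=c,s,z_i,z_j$. The cross term
completes a square:
\[
  2T=\Delta\big(c^2+s^2+2\epsilon_2z_i^2+2\epsilon_1z_j^2\big)
   +(\Delta c+\Delta s)^2+2\epsilon_2(\Delta x_i)^2+2\epsilon_1(\Delta x_j)^2 .
\]
Since $\Delta c+\Delta s=2\Delta x_j-r$, we get
$\rho\sum_{\mathcal E}T=V^{k+1}-V^k+D^k$.
\end{proof}

The main theorem of \cite{LGWW} follows.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, $(x^k,\lambda^k)$ converges to a
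saddle point of $L$, and $F(x^k)\to F^*$. In particular, all the states $x_i^k$
converge to one and the same minimizer of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Apply \eqref{eq:key} at any saddle point $(x^*,\lambda^*)$. Both
$L(x^{k+1},\lambda^*)-F^*$ and $D^k$ are nonnegative. Hence $V^k$ is
nonincreasing, and both tend to $0$ because $V^k\ge0$. Every node lies on an
edge, so $D^k\to0$ gives
\begin{equation}\label{eq:reg}
  \Delta x^k\to0\qquad\text{and}\qquad Ax^k=r^k\to0 .
\end{equation}
Therefore $F(x^k)=L(x^k,\lambda^*)+(\lambda^*)^{\rm T}Ax^k\to F^*$.

As $V^k$ is a positive definite quadratic form in
$(x^k-x^*,\lambda^k-\lambda^*)$, the iterates are bounded. Let
$(x^{k+1},\lambda^{k+1})\to(\hat x,\hat\lambda)$ along a subsequence. By
\eqref{eq:reg}, $A\hat x=0$ and $p^k,q^k\to0$. Since $F$ is lower
semicontinuous, \eqref{eq:opt} yields $L(\hat x,\hat\lambda)\le L(x,\hat\lambda)$
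for all $x$. Thus $(\hat x,\hat\lambda)$ is a saddle point, and so
$V^k(\hat x,\hat\lambda)$ is nonincreasing. It tends to $0$ along a subsequence,
hence along the whole sequence. This proves
$(x^k,\lambda^k)\to(\hat x,\hat\lambda)$.
\end{proof}

\begin{remark}
A shifted multiplier like $c_{ij}$ and the two $\epsilon$-terms already occur in
the Lyapunov function of \cite{LGWW}. The new ingredient is the term
$\frac\rho2(z_i+z_j)^2$, which replaces $2\rho z_j^2$. Recentering at a cluster
point is the classical argument of Opial \cite{Opial} and Rockafellar \cite{Rock}.
\end{remark}

\begin{remark}\label{rem:ppm}
With $w=(x,\lambda)$, the short proof of \cite{LY} treats iterations of the form
$-M\Delta w^k\in(\partial_xL,-\partial_\lambda L)(w^{k+1})$ with $M$ symmetric
positive semidefinite. For one edge and $\rho=1$, \eqref{eq:lambda} and
\eqref{eq:pq} give this form with
\[
  M=\begin{bmatrix}2\epsilon_2&0&0\\2&3+2\epsilon_1&1\\0&1&1\end{bmatrix}.
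\]
This matrix is not symmetric, and its symmetric part is indefinite for small
$\epsilon_2$.
\end{remark}

As in \cite[Theorem 2]{LGWW}, the rate concerns the averages
$\bar x^k=\frac1k\sum_{l=1}^k x^l$. It follows from Lemma~\ref{lem} by the usual
averaging \cite{HY,LY} and maximization over a ball of multipliers \cite{Beck}.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:1} and \ref{as:2}, let
$C=\max_{\|\lambda-\lambda^*\|\le1}V^0(x^*,\lambda)$. For all $k\ge1$,
\[
  -\frac{C\|\lambda^*\|}{k}\le F(\bar x^k)-F^*\le\frac{V^0(x^*,0)}{k},
  \qquad \|A\bar x^k\|\le\frac Ck .
\]
\end{theorem}

\begin{proof}
Summing \eqref{eq:key} and using convexity gives
$L(\bar x^k,\lambda)-F^*\le V^0(x^*,\lambda)/k$ for every $\lambda$. The choice
$\lambda=0$ is the upper bound on the cost. Maximizing over
$\|\lambda-\lambda^*\|\le1$ gives
\[
  \big[L(\bar x^k,\lambda^*)-F^*\big]+\|A\bar x^k\|\le C/k .
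\]
The bracket is nonnegative. Hence $\|A\bar x^k\|\le C/k$ and
$F(\bar x^k)-F^*\ge(\lambda^*)^{\rm T}A\bar x^k\ge-C\|\lambda^*\|/k$.
\end{proof}

Both theorems of \cite{LGWW} are now proved. The last result goes beyond them.

\begin{theorem}\label{thm:zero}
Theorems \ref{thm:main} and \ref{thm:rate} hold for all
$\epsilon_1,\epsilon_2\ge0$.
\end{theorem}

\begin{proof}
The $g_i^k$ remain strongly convex, and the proofs of Lemma~\ref{lem} and
Theorem~\ref{thm:rate} are unchanged. In Theorem~\ref{thm:main}, positivity of
$\epsilon_1,\epsilon_2$ served only to control the iterates by $V^k$ and to
derive \eqref{eq:reg} from $D^k\to0$.

For the first purpose, note that on every edge
\[
  2z_j^+=s^++\Delta c,\qquad z_i^+=s^+-z_j^+,\qquad
  \lambda_{ij}^+-\lambda_{ij}=\rho\,(c^+-z_j^+).
\]
So $(x^k-x^*,\lambda^k-\lambda)$ is still bounded if $V^k$ is bounded, and still
tends to $0$ if $V^k$ does.

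For the second, $D^k\to0$ and $\Delta x_i^k=\Delta x_j^k+\Delta r_{ij}^k$ give
\begin{equation}\label{eq:half}
  \Delta x_j^k=\tfrac12r_{ij}^k+o(1),\qquad
  \Delta x_i^k=r_{ij}^{k+1}-\tfrac12r_{ij}^k+o(1)
\end{equation}
on every edge. If $\Delta x_i^k\to0$, then
$\limsup|r_{ij}^k|\le\frac12\limsup|r_{ij}^k|<\infty$, so $r_{ij}^k\to0$. Thus
the statements $\Delta x_i^k\to0$, $r_{ij}^k\to0$ and $\Delta x_j^k\to0$ are
equivalent. By connectedness, \eqref{eq:reg} follows once $\Delta x_1^k\to0$.

Agent $1$ has only successors. If $\epsilon_2>0$, then $D^k\to0$ already gives
$\Delta x_1^k\to0$. If $\epsilon_2=0$, its optimality condition says
$\sum_{j\in S_1}\lambda_{1j}^k\in\partial f_1(x_1^k)$ for $k\ge1$. Put
$R^k=\sum_{j\in S_1}(r_{1j}^k)^2$, a bounded sequence. Monotonicity of
$\partial f_1$, \eqref{eq:lambda} and \eqref{eq:half} give
\[
  0\ge-\frac1\rho\sum_{j\in S_1}\Delta x_1^k\,\Delta\lambda_{1j}^k
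   =\sum_{j\in S_1}\Delta x_1^k\,\big(r_{1j}^{k+1}+\Delta x_j^k\big)
   =R^{k+1}-\tfrac14R^k+o(1).
\]
Hence $R^k\to0$, and $\Delta x_1^k\to0$ by \eqref{eq:half}.
\end{proof}

\section{Numerical Example}\label{sec:ex}
One exact iteration shows why the Lyapunov function had to change. Take two
agents joined by an edge, with
\[
  f_1=0,\quad f_2(t)=\tfrac12t^2,\quad \rho=\epsilon_1=1,\quad
  \epsilon_2=\tfrac1{20},\quad x^0=(1,0),\quad\lambda^0=0 .
\]
The only saddle point is $x^*=0$, $\lambda^*=0$. The rules
\eqref{eq:x}--\eqref{eq:lambda} give $x^1=(\frac1{11},\frac13)$ and
$\lambda^1=-\frac1{11}$, so $F(x^1)-F^*=\frac1{18}$.

The Lyapunov function of \cite{LGWW} is here
\[
  W^k=\tfrac12(\lambda^k+x_2^k)^2+3(x_2^k)^2+\tfrac1{20}(x_1^k)^2 .
\]
We have $W^0=\frac1{20}$ and $W^1>\frac13$, so the descent inequality (29) of
\cite{LGWW} fails. The explicit constant in its rate bound (38) also fails, since
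that bound would give $\frac1{18}\le\frac1{20}$. The source of the discrepancy is
a transposition in (18) and (21) there. With $B=\max\{0,A\}$ entrywise and
$E=A-B$, the vector $(\sum_{j\in P_i}x_j)_i$ equals $-E^{\rm T}Bx$ and not
$-B^{\rm T}Ex$.

For the function of Lemma~\ref{lem}, $V^0=\frac{11}{20}$,
$V^1=\frac{5029}{21780}$ and $D^0=\frac{151}{726}$. Thus
$V^0-V^1-D^0=\frac19\ge\frac1{18}$, in agreement with \eqref{eq:key}.

\section{Conclusion}\label{sec:end}
The convergence theorems stated in \cite{LGWW} are true, and both follow from one
identity on a single edge. That identity gives convergence of the states, the
multipliers and the cost, together with ergodic $O(1/k)$ bounds on the cost error
and the consensus error. None of these conclusions requires the parameters
$\epsilon_1$ and $\epsilon_2$ to be strictly positive.

\end{document}
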